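# Price Experimentation by a Patient Monopolist: The Optimal Price Has No Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

A monopolist learns a uniformly distributed reservation value from its sales, as in Aghion, Bolton and Jullien [1988]. This paper asks what price the firm charges as its discount factor δ tends to one. The optimal price is always unique, but even the opening price fails to converge. The optimal pricing rule approaches a simple closed curve of rules and travels once around it each time 1−δ is squared. The same analysis gives the expected cost of ignorance up to a vanishing error, under discounting and under a finite horizon.

JEL Classification: C61, D42, D83.

Key words: price experimentation, vanishing discount, regret, Blackwell optimality.

## Introduction

A firm that can revise its price often is usually described by a discount factor close to one. One then expects the exact value of the discount factor to stop mattering: two very patient firms with the same information should charge nearly the same price. This paper shows that the expectation is wrong in the simplest model of learning about demand.

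The model is that of Section I of Aghion, Bolton and Jullien [1988], hereafter ABJ. All consumers share a reservation value $v$, uniform on $[0,1]$, and in each period the firm sees only whether it has sold. ABJ show that learning is incomplete for every $\delta<1$, and they bound the opening price from above. They also remark that the region in which the firm stops experimenting disappears as $\delta\to1$. This says what a patient firm learns, but not what it charges.

Let $P_\delta(x)$ be the optimal price when $v$ is known to lie in $[x,1]$, and put
$$\tau=\log_2\ln\frac1{1-\delta}.$$
There are three main results.

1. The rule $P_\delta$ is asymptotically a function of the fractional part of $\tau$, and different fractional parts give different rules. In particular, the opening price satisfies
$$\liminf_{\delta\to1}P_\delta(0)<0.598<\limsup_{\delta\to1}P_\delta(0).$$
2. For a well-informed firm, the oscillation changes the order of magnitude of the experiment. If $x$ is near one, then as $\delta\to1$ the markup $P_\delta(x)-x$ swings forever between approximately $(1-x)^2$ and $(4/27)^{1/4}(1-x)^{3/2}$.
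3. The expected loss relative to full information is $\tau/2+\Phi(\tau)+o(1)$, where $\Phi$ is continuous with period one. With $H$ undiscounted periods, the same formula holds with $\tau=\log_2\ln H$.

The intuition is that refusals come in whole numbers. A firm that will accept no further refusal must stay at $x$, and it suffers from underpricing for about $1/(1-\delta)$ periods. Each refusal it is willing to accept replaces this duration by roughly its square root. The relevant time scales are therefore $(1-\delta)^{-1/2}$, $(1-\delta)^{-1/4}$, and so on. However patient the firm is, the last few of these numbers are of moderate size. They govern its first moves, and they depend on the fractional part of $\tau$.

The general theory of Aghion, Bolton, Harris and Jullien [1991] concerns what is learned in the long run. The closest quantitative work is Kleinberg and Leighton [2003], who show that the least loss over $H$ periods has order $\log\log H$. Their strategy squares its step after each refusal, and the doubly exponential scales used below go back to this idea. A related scheme appears in Karp, Koutsoupias, Papadimitriou and Shenker [2000]. Paes Leme and Schneider [2018] and Cesa-Bianchi, Cesari and Perchet [2019] treat richer demand models. To my knowledge, this literature determines the loss in the present model only up to a constant factor, which says little about the optimal price.

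With finitely many states and actions, Blackwell [1962] shows that a single policy is optimal for all $\delta$ near one. Oscillation as $\delta\to1$ is known in games designed to produce it (Vigeral [2013], Ziliotto [2016]). Here it arises in a standard one-person problem with a uniform prior.

Section I constructs the limiting rules. Section II shows that they differ.

## I. The patient limit.

Costs are zero, and consumers buy whenever the price is at most $v$. Let $V_\delta(x,y)$ be the maximal expected discounted profit when $v$ is uniform on $[x,y]$. ABJ (Proposition 1 and its Corollary) show that $V_\delta$ is convex, homogeneous of degree one, and the unique bounded solution of
$$(y-x)V(x,y)=\max_{x\le z\le y}\{(y-z)z+\delta(y-z)V(z,y)+\delta(z-x)V(x,z)\}.$$

It is easier to work with the loss
$$L_\delta(x,y)=\frac{y^2-x^2}{1-\delta}-2(y-x)V_\delta(x,y).$$
Define
$$T_\delta G(x,y)=\min_{x\le z\le y}\{z^2-x^2+(y-z)^2+\delta G(x,z)+\delta G(z,y)\},\qquad T=T_1. \tag{1}$$
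Here $z^2-x^2$ is the cost of a refusal and $(y-z)^2$ is the cost of underpricing. We have $L_\delta=T_\delta L_\delta$, and $L_\delta$ is the uniform limit of $T_\delta^n0$ on $0\le x\le y\le1$. The corresponding loss over $H$ undiscounted periods is $L^H=T^H0$.

Write $G(x)$ for $G(x,1)$. Call $G$ *regular* if it is continuous, homogeneous of degree two, zero when $x=y$, and convex as a function of $(x^2,y^2)$.

**Proposition 1:** If $G$ is regular and $0\le\delta\le1$, then $T_\delta G$ is regular and the minimizer in (1) is unique. Hence $L_\delta$ and $L^H$ are regular, and optimal prices are unique.

**Proof:** In the variables $(X,Z,Y)=(x^2,z^2,y^2)$, the constraints are linear and the current cost is $2Z-X+Y-2\sqrt{YZ}$. This is jointly convex, and strictly convex in $Z$ when $Y>0$. Partial minimization preserves convexity. The other properties are immediate. QED

To describe the limit, we need a continuous scale for repeated squaring. Let $\psi(c)=c^2+c$ for $c>0$. Following Aho and Sloane [1973], set
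$$g(c)=\lim_n2^{-n}\ln\psi^n(c)=\ln c+\sum_{j\ge0}2^{-j-1}\ln\bigl(1+1/\psi^j(c)\bigr).$$
Then $g$ is continuous, $g\circ\psi=2g$, and $0<g(c)-\ln c\le1/c$. Since $\psi^n(c)\to\infty$, $g$ is positive. It is strictly increasing, because $\psi^n(c')/\psi^n(c)\ge c'/c$ for $c'>c$. So $g$ is a homeomorphism of $(0,\infty)$.

For a real number $\theta$, called the *phase*, define
$$c_k=g^{-1}(2^{\theta-k})\quad(k\in\mathbb Z),\qquad S(\lambda)=\sum_{k\in\mathbb Z}\frac{(\lambda-k)_+^2}{c_k}.$$
Thus $c_{k-1}=c_k^2+c_k$, and $S(\lambda)\to0$ as $\lambda\to-\infty$.

**Theorem 1:**

(a) For each $\theta$ there is exactly one regular function $\Lambda_\theta$ such that $T\Lambda_\theta=\Lambda_\theta$ and
$$\lambda(1-x^2)-S(\lambda)\le\Lambda_\theta(x)\le k(1-x^2)+c_k(1-x)^2 \tag{2}$$
for all $x\in[0,1]$, $\lambda\in\mathbb R$ and $k\in\mathbb Z$. It is continuous in $\theta$, and $\Lambda_{\theta+1}=\Lambda_\theta+y^2-x^2$. The minimizer $\pi_\theta(x)$ in $T\Lambda_\theta(x,1)$ is continuous in $(\theta,x)$, and $\pi_{\theta+1}=\pi_\theta$.

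(b) As $\delta\to1$, uniformly in $x\in[0,1]$,
$$L_\delta(x)-\Lambda_\tau(x)\to0,\qquad P_\delta(x)-\pi_\tau(x)\to0.$$

(c) The same holds for $L^H$ and the first price of the $H$-period problem, with $\tau=\log_2\ln H$.

The proof uses two lemmas. Let $K_{H,C}=T^H[C(y-x)^2]$ be the $H$-period loss when the final information interval is charged $C$ times its squared length.

**Lemma 1:** Let $a_0=C>0$ and $a_{k-1}=\psi(a_k)$ for $k\ge1$.

(a) If $C=1/(1-\delta)$, then $L_\delta(x,y)\le Q_k(x,y):=k(y^2-x^2)+a_k(y-x)^2$ for all $k\ge0$.

(b) For all $H$ and $\lambda$,
$$K_{H,C}(x)\ge\lambda(1-x^2)-\sum_{k\ge0}(\lambda-k)_+^2/a_k.$$

**Proof:** (a) Let $Q=\inf_kQ_k$. The choice $z=x$ gives $T_\delta Q\le Q_0$. For $k\ge1$, the choice $z=x+(y-x)/(1+a_k)$ gives
$$z^2-x^2+(y-z)^2+Q_{k-1}(x,z)+Q_k(z,y)=Q_k(x,y).$$
Thus $T_\delta Q\le Q$, and so $T_\delta^n0\le Q$ for all $n$.

(b) Fix a strategy. Its loss is $\int_x^1(2vN(v)+U(v))\,dv$. Here $N(v)$ counts refusals, and $U(v)$ is the sum of $2(v-z)$ over accepted prices $z$, plus $2C(v-x')$, where $x'$ is the final lower endpoint.

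If $N\le k$ on a set $A$ of measure $|A|$, then
$$\int_AU\ge a_k|A|^2.$$
We prove this by induction on $H$, for all initial intervals. For $H=0$ the integral is at least $C|A|^2\ge a_k|A|^2$. For $H>0$, the first price $z$ splits $A$ into $A_-$ below $z$ and $A_+$ above it, with $A_-$ empty if $k=0$. The first period contributes at least $|A_+|^2$. The induction hypothesis therefore gives
$$\int_AU\ge a_{k-1}|A_-|^2+(1+a_k)|A_+|^2\ge a_k|A|^2.$$
The last step is the Cauchy–Schwarz inequality, since $1/a_{k-1}+1/(1+a_k)=1/a_k$.

Now take $A_k=\{N=k\}$. The excess of $\lambda(1-x^2)$ over the loss is at most
$$\sum_k\bigl[2(\lambda-k)_+|A_k|-a_k|A_k|^2\bigr]\le\sum_k(\lambda-k)_+^2/a_k.$$
QED

**Lemma 2:** For $C>1$, $H\ge1$ and $0<\delta<1$,
$$L_{1-1/C}\le K_{H,C}\le(1+2C/H)L^H\le(1+2C/H)\delta^{-H}L_\delta.$$

**Proof:** For the first inequality, apply (1) $H$ times to $L_{1-1/C}\le C(y-x)^2$. The last holds because costs are nonnegative.

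For the middle inequality, follow the optimal $H$-period strategy. Let $\Sigma_t$ be the sum of the squared lengths of the possible information intervals at date $t$. It is nonincreasing in $t$. The current cost in (1) is at least $(y-x)^2/2$, so $L^H\ge H\Sigma_H/2$. Finally, $K_{H,C}\le L^H+C\Sigma_H$. QED

**Proof of Theorem 1:**

*Step 1: Existence.* Take $\delta_j\to1$ and integers $n_j$ with $\tau_j-n_j\to\theta$. Put $G_j=L_{\delta_j}-n_j(y^2-x^2)$ and $D=1/(1-\delta_j)$.

For either $C=D$ or $C=D/\ln^2D$, we have $\log_2g(C)-\tau_j\to0$. In both cases, therefore, $a_{n_j+k}\to c_k$ for each $k$. Lemma 1(a) gives the upper bound in (2) for $\limsup G_j$, and also $L_{\delta_j}=O(\ln\ln D)$.

Take $C=D/\ln^2D$ and $H=\lfloor D/\ln D\rfloor$. Lemma 2 gives $L_{\delta_j}\ge K_{H,C}-o(1)$. Lemma 1(b), applied at $\lambda+n_j$, then gives the lower bound in (2) for $\liminf G_j$. The sums converge by domination, since for large $j$ we have $a_{n_j+k}\ge c_{k+1}$ for all $k\ge-n_j$.

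The functions $G_j(x)$ are uniformly bounded and convex in $x^2$. A subsequence therefore converges pointwise to some $G$, which is continuous on $(0,1)$. It is continuous at $1$ by (2). At $0$, convexity gives $G(0)\ge G(0+)$. The convexity of $V_\delta$ makes $G(x)/(1-x)$ concave in $x$, which gives the reverse inequality.

Convex functions that converge pointwise to a continuous function on a compact interval converge uniformly. We may thus pass to the limit in
$$G_j=T_{\delta_j}G_j-(1-\delta_j)n_j(y^2-x^2).$$
So $G$ is regular and $TG=G$.

*Step 2: Uniqueness.* For a regular $G$, let
$$\varphi_G(\lambda)=\max_{0\le x\le1}\{\lambda(1-x^2)-G(x)\}.$$
By convex duality, $G(x)=\sup_\lambda\{\lambda(1-x^2)-\varphi_G(\lambda)\}$. If $G$ satisfies (2), then
$$\frac{t^2}{c_k+t}\le\varphi_G(k+t)\le S(k+t)\qquad(t\ge0). \tag{3}$$

Let $G$ and $\tilde G$ be two solutions, and let $\eta>0$. For all sufficiently negative $k$ and all $t\in[0,1]$,
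$$S(k+t)\le\frac{t^2}{c_k}+\frac5{c_k^2}\le\frac{(t+\eta)^2}{c_k+t+\eta}.$$
Hence $\varphi_G(\lambda-\eta)\le\varphi_{\tilde G}(\lambda)$ for all $\lambda$ below some $\lambda_0$.

The function $\varphi_{\tilde G}$ is convex, positive and vanishes at $-\infty$, so its slope at $\lambda_0$ is positive. For $x$ near one, the supremum representing $\tilde G(x)$ may therefore be restricted to $\lambda\le\lambda_0$. This gives $\tilde G(x)\le G(x)+\eta(1-x^2)$. By symmetry,
$$d(x):=\frac{\tilde G(x)-G(x)}{1-x^2}\to0\quad\text{as }x\to1.$$

Suppose that $d$ has a positive maximum, and let $x<1$ be its largest maximizer. Let $z$ attain $TG(x,1)$. Then $x<z<1$, since either endpoint would give $G(x)>G(x)$. Using the same $z$ for $\tilde G$,
$$(1-x^2)d(x)\le(z^2-x^2)d(x/z)+(1-z^2)d(z)<(1-x^2)d(x).$$
This is a contradiction. So $d\le0$, and by symmetry $d=0$.

*Step 3: Conclusion.* Steps 1 and 2 show that $G_j\to\Lambda_\theta$ uniformly whenever $\tau_j-n_j\to\theta$. Replacing $n_j$ by $n_j-1$ gives the formula for $\Lambda_{\theta+1}$.

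If $\theta_j\to\theta$, choose $\tau_j=\theta_j+n_j$ with $n_j\to\infty$ so fast that $G_j$ is within $1/j$ of $\Lambda_{\theta_j}$. This proves continuity in $\theta$. Compactness of the phases modulo one now gives the first part of (b).

For (c), use Lemma 2 with $C=H/\ln H$ and $1/(1-\delta)=H\ln H$. Both outer terms equal $\Lambda_{\log_2\ln H}+o(1)$, and hence so do $L^H$ and $K_{H,H/\ln H}$.

The statements about prices follow from uniform convergence of the objectives in (1), up to additive constants, and uniqueness of their minimizers. QED

**Corollary 1:** The function $\Phi(\theta)=(\Lambda_\theta(0)-\theta)/2$ is continuous with period one, and
$$\frac1{2(1-\delta)}-V_\delta(0,1)=\frac\tau2+\Phi(\tau)+o(1).$$
The least expected regret over $H$ periods is $\frac12\log_2\ln H+\Phi(\log_2\ln H)+o(1)$.

## II. Oscillation of the optimal price.

Theorem 1 leaves open the possibility that all the rules $\pi_\theta$ coincide. To exclude it, we turn the Bellman equation into a recursion.

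Fix $\theta$, and write
$$\varphi=\varphi_{\Lambda_\theta},\qquad F(\lambda)=\lambda-\varphi(\lambda)=\min_x\{\Lambda_\theta(x)+\lambda x^2\},\qquad h(u)=\frac{u^2}{1+u}.$$

**Proposition 2:** The minimum defining $F(\lambda)$ is attained only at $x=1/(1+b(\lambda))$, where $b$ is a convex increasing bijection from $\mathbb R$ to $(0,\infty)$. Thus $F'=(1+b)^{-2}$.

Let $s$ be the right derivative of $b$. Given $\lambda$, define $\nu$ by $\nu+b(\nu)=1+F(\lambda)$, and put $\beta=b(\nu)$. Then
$$F(\lambda+1)=F(\nu)+\frac\beta{1+\beta},\qquad 1+b(\lambda+1)=(1+b(\lambda))(1+\beta), \tag{4}$$
$$s(\lambda+1)=(1+\beta)s(\lambda)+\frac{s(\nu)}{(1+s(\nu))(1+b(\lambda))}. \tag{5}$$
At $x=1/(1+b(\lambda+1))$, the price is $\pi_\theta(x)=x(1+b(\lambda))$. Finally, $\pi_\theta(0)=1/(1+b(\nu^*))$, where
$$\varphi(\nu^*)+h(b(\nu^*))=1. \tag{6}$$

**Proof:** Define $F_G$ in the same way for any regular $G$. Homogeneity gives
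$$F_{TG}(\lambda+1)=\min_{0\le z\le1}\{(1+F_G(\lambda))z^2+(1-z)^2+G(z)\}. \tag{7}$$
We also have the identity
$$\beta z^2+(1-z)^2=\frac\beta{1+\beta}+(1+\beta)\Bigl(z-\frac1{1+\beta}\Bigr)^2. \tag{8}$$

Say that $G$ has *schedule* $b$ if $b$ is finite, convex and nondecreasing, and $1/(1+b(\lambda))$ is the unique minimizer in $F_G(\lambda)$. In that case, write $1+F_G(\lambda)=\nu+\beta$ with $\beta=b(\nu)$. The objective in (7) is the sum of (8) and $G(z)+\nu z^2$, and both terms are minimized at $z=1/(1+\beta)$. This proves (4), with the left sides referring to $TG$. Differentiation gives (5).

Suppose that $b$ is piecewise linear. Wherever $s(\lambda)$ and $s(\nu)$ are constant, the derivatives of the two terms in (5) cancel. At the breakpoints, (5) jumps upward. So $TG$ also has a piecewise linear schedule. Since $C(y-x)^2$ has schedule $\lambda_+/C$, every $K_{H,C}$ has a schedule.

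By Step 3 above, $\Lambda_\theta$ is a uniform limit of functions $K_{H,C}-n(y^2-x^2)$. Their schedules $b_j$ are translates of those just found. To pass to the limit, let $M=\Lambda_\theta(0)=F(+\infty)$. Using $z=\pi_\theta(0)>0$ in (7) gives
$$M-F(\lambda+1)\ge z^2(M-F(\lambda)).$$
Since $F(\lambda)\le\lambda$, it follows that $F<M$ everywhere. The concave function $F$ therefore has positive slope everywhere, and so the $b_j$ are locally bounded. A subsequence converges locally uniformly to a convex $b$ with $F'=(1+b)^{-2}$. Differentiability of $F$ makes the minimizer unique.

Thus $\Lambda_\theta$ has a schedule, and the calculation above applies to it. By (3), $b$ is positive and vanishes at $-\infty$. Being convex, it is an increasing bijection onto $(0,\infty)$.

Finally, $M=\min_z\{(1+M)z^2+(1-z)^2+\Lambda_\theta(z)\}$. The same splitting, with $\nu^*+b(\nu^*)=1+M$, gives (6). QED

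Define
$$\Gamma(u,f)=\frac u2+\sqrt{\frac{u^2}4+(1+u)f},\qquad E_k(t)=\varphi(k+t)-\frac{t^2}{c_k+t}.$$

**Corollary 2:** Let $u=b(\lambda)$, $f=\varphi(\lambda)$ and $\kappa=1+\frac14s(\lambda)(1+u)(1+\sqrt f)^2$.

(a) $1+b(\lambda+1)\le(1+u)(1+\sqrt f)$, and $h(s(\lambda+1))\le(1+\sqrt f)\,s(\lambda)$.

(b) $\Gamma(u,f)\le b(\lambda+1)\le\Gamma(u,\kappa f)$.

(c) If $c_k\ge1$, then on $0\le t\le2$ we have $b(k+t)\ge t/c_k$, and $E_k$ is nondecreasing and at least $1/(c_{k-1}+1)$.

**Proof:** Let $B=b(\lambda+1)$ and $\ell=\lambda+1-\nu=\beta+f$. By (4),
$$\int_\nu^{\lambda+1}(1+b)^{-2}=\frac\beta{1+\beta}.$$

(a) The integrand is at most $(1+\beta)^{-2}$, so $\beta^2\le f$. Now use (4), (5) and $s(\nu)\le s(\lambda+1)$.

(b) Replacing $b$ by its chord lowers the integral to $\ell/((1+\beta)(1+B))$. The area between a convex function and its chord is at most $\ell^2/8$ times the increase in slope. By (5), that increase is at most $(1+\beta)s(\lambda)$. Hence
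$$0\le\frac{\beta B-f}{(1+\beta)(1+B)}\le\frac2{(1+\beta)^3}\cdot\frac{(1+\beta)s(\lambda)\ell^2}8.$$
Since $\ell\le\sqrt f+f$, this gives $f\le\beta B\le\kappa f$. By (4), $B=\Gamma(u,\beta B)$.

(c) We have $\Gamma(t/c_{k-1},\,t^2/(c_{k-1}+t))=t/c_k$, and $\Gamma(\cdot,f)$ is 1-Lipschitz for $f\le1$. By (b) and (3), the shortfall $(t/c_k-b(k+t))_+$ is nonincreasing in $k$. It vanishes as $k\to-\infty$, so it is zero. Thus
$$E_k'(t)=(1+t/c_k)^{-2}-(1+b(k+t))^{-2}\ge0.$$
Finally, $E_k(0)=\varphi(k)\ge1/(c_{k-1}+1)$ by (3). QED

**Theorem 2:**

(a) As $x\to1$,
$$\liminf_{\delta\to1}P_\delta(x)-x\sim(1-x)^2,\qquad \limsup_{\delta\to1}P_\delta(x)-x\sim(4/27)^{1/4}(1-x)^{3/2}.$$

(b) $\pi_\theta=\pi_{\theta'}$ only if $\theta-\theta'$ is an integer. The limit points of $P_\delta$ therefore form a simple closed curve in $C[0,1]$.

**Proof:** Let $q=1/c_k$ and $t\in[0,1]$. The following estimates hold as $q\to0$, uniformly in $t$ and $\theta$. By (3) and Corollary 2(c),
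$$\varphi(k+t)\sim qt^2+q^2,$$
because $tq^2\le\sqrt q\,(qt^2+q^2)$. In particular, $\varphi(\lambda-1)/\varphi(\lambda)\to0$ for $\lambda=k+t$. Corollary 2(a) and (b) give
$$\sqrt{\varphi(\lambda-1)}\le b(\lambda)\le\prod_{j\ge1}\bigl(1+\sqrt{\varphi(\lambda-j)}\bigr)-1, \tag{9}$$
so $b(\lambda)\sim\sqrt{\varphi(\lambda-1)}$. At $x=1/(1+b(k+t))$, Proposition 2 now yields
$$1-x\sim q\sqrt{t^2+q^2},\qquad \pi_\theta(x)-x\sim q^2\sqrt{t^2+q^4}. \tag{10}$$
Every $x\in(0,1)$ has this form. Moreover $x\to1$ forces $q\to0$ uniformly in $\theta$, since $b(k)\ge(c_{k-2}+1)^{-1/2}$.

(a) By Theorem 1, the lower and upper limits of $P_\delta(x)$ are $\min_\theta\pi_\theta(x)$ and $\max_\theta\pi_\theta(x)$. With $\sigma=t/q$, (10) gives
$$\frac{\pi_\theta(x)-x}{(1-x)^2}\sim\frac{\sqrt{t^2+q^4}}{t^2+q^2},\qquad \frac{\pi_\theta(x)-x}{(1-x)^{3/2}}\sim\frac{\sqrt{\sigma^2+q^2}}{(1+\sigma^2)^{3/4}}. \tag{11}$$
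The first expression is at least $(1+2q^2)^{-1/2}$, and it equals $1$ at $t=0$. The second is within $q$ of $\sigma(1+\sigma^2)^{-3/4}$, whose maximum is $(4/27)^{1/4}$, at $\sigma=\sqrt2$.

Both values of $t$ occur for each fixed $x$ near one. Indeed, let $\lambda(\theta)$ solve $b(\lambda)=1/x-1$. It is minus the derivative of the convex function $X\mapsto\Lambda_\theta(\sqrt X)$ at $x^2$, so it is continuous in $\theta$. Also $\lambda(\theta+1)=\lambda(\theta)+1$. On some interval of phases, therefore, $k=0$ and $t$ passes continuously from $0$ to $1$. Along that interval $\sigma$ takes the values $0$ and $\sqrt2$.

(b) For phase $\theta$, take $t=0$ and let $k\to-\infty$. Then $1-x\sim1/c_{k-1}$, and the first ratio in (11) tends to one.

Suppose that $\pi_{\theta'}=\pi_\theta$, and let $(q',t')$ represent the same $x$ at phase $\theta'$. The ratio would tend to infinity if $t'\to0$ and $t'/q'^2\to\infty$. So along a subsequence, either $t'$ is bounded away from zero or $t'=O(q'^2)$. By (10), $1-x$ is then of exact order $q'$ or $q'^2$. Thus $\log_2\ln(1/(1-x))$ converges modulo one to both $\theta$ and $\theta'$. QED

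One might still hope that the oscillation is averaged away when the firm starts from $[0,1]$. It is not.

**Theorem 3:** The opening price satisfies
$$\liminf_{\delta\to1}P_\delta(0)\le\frac1{1.6723}<0.598<\frac1{1.6715}\le\limsup_{\delta\to1}P_\delta(0).$$

The full proof is in the appendix. It compares two phases, those for which $(c_2,c_1,c_0)$ equals $(3,12,156)$ and $(5,30,930)$. The bounds (3) are very accurate where $c_k$ is large, and the recursion carries them forward to equation (6).

Three remarks complete this section.

1) No strategy chosen independently of $\delta$ earns $V_\delta(0,1)-o(1)$ as $\delta\to1$. By Theorem 1 and uniqueness of the minimizer, its first price would have to equal $\pi_\theta(0)$ for every $\theta$. So even a nearly optimal policy in the sense of Blackwell [1962] fails to exist.

2) By (10), when $q^2\ll1-x\le q$, the probability of refusal $(\pi_\theta(x)-x)/(1-x)$ is approximately $q$. At phase $\tau$, the small values of $q$ are approximately $(1-\delta)^{1/2^k}$. The firm thus holds its risk of losing the market nearly constant over long stretches, at an iterated square root of its discount rate.

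3) Theorems 2 and 3 also hold for the first price of the $H$-period problem as $H\to\infty$. This follows from Theorem 1(c), since every phase is a limit point of $\log_2\ln H$ modulo one.

## III. Conclusion.

Patience does not select a pricing rule in this model. The patient limit is a circle of rules, all of which solve the same undiscounted Bellman equation. The firm's position on that circle is the fractional part of $\log_2\ln(1/(1-\delta))$. The effect established for the opening price is small, but for a well-informed firm the size of the optimal experiment varies by an arbitrarily large factor.

Two questions are not settled here. One is whether $\Phi$ itself is nonconstant. The other is what happens under non-uniform priors, for which the convexity in Proposition 1 may fail.

## References

Aghion, P., Bolton, P., Harris, C., and Jullien, B. [1991], "Optimal Learning by Experimentation," *Review of Economic Studies* 58: 621–654.

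Aghion, P., Bolton, P., and Jullien, B. [1988], "Learning Through Price Experimentation by a Monopolist Facing Unknown Demand," MIT Department of Economics Working Paper 491.

Aho, A.V., and Sloane, N.J.A. [1973], "Some Doubly Exponential Sequences," *Fibonacci Quarterly* 11: 429–437.

Blackwell, D. [1962], "Discrete Dynamic Programming," *Annals of Mathematical Statistics* 33: 719–726.

Cesa-Bianchi, N., Cesari, T., and Perchet, V. [2019], "Dynamic Pricing with Finitely Many Unknown Valuations," *Algorithmic Learning Theory*; arXiv:1807.03288.

Karp, R., Koutsoupias, E., Papadimitriou, C., and Shenker, S. [2000], "Optimization Problems in Congestion Control," *Proceedings of FOCS*.

Kleinberg, R., and Leighton, T. [2003], "The Value of Knowing a Demand Curve: Bounds on Regret for Online Posted-Price Auctions," *Proceedings of FOCS*.

Paes Leme, R., and Schneider, J. [2018], "Contextual Search via Intrinsic Volumes," *Proceedings of FOCS*; arXiv:1804.03195.

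Vigeral, G. [2013], "A Zero-Sum Stochastic Game with Compact Action Sets and no Asymptotic Value," *Dynamic Games and Applications* 3: 172–186.

Ziliotto, B. [2016], "Zero-Sum Repeated Games: Counterexamples to the Existence of the Asymptotic Value and the Conjecture maxmin = lim vₙ," *Annals of Probability* 44: 1107–1133.

## Appendix

**Proof of Theorem 3:**

Consider the two phases given by

- Case I: $(c_2,c_1,c_0,c_{-1})=(3,\,12,\,156,\,24492)$;
- Case II: $(c_2,c_1,c_0,c_{-1})=(5,\,30,\,930,\,865830)$.

By Theorem 1 and Proposition 2, it suffices to show that $b(\nu^*)\ge1.6723-1$ in Case I and $b(\nu^*)\le1.6715-1$ in Case II. Since $b$, $\varphi$ and $h$ are increasing, (6) gives the following test: for any $\mu$ and any $w>0$,
$$b(\mu)\ge w\ \text{ and }\ \varphi(\mu)+h(w)\le1\quad\Longrightarrow\quad b(\nu^*)\ge w. \tag{A1}$$
The same holds with all three inequalities reversed.

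Every decimal bound below is rounded in the safe direction, and later entries are computed from the rounded earlier ones.

**Step 1: Two propagation rules.** Let $\beta=\mu-\nu-f\ge0$.

(U) If $\varphi(\mu-1)\le f$, then
$$\varphi(\mu)\le\varphi(\nu)+f+h(\beta),\qquad 1+b(\mu)\ge(1+b(\mu-1))(1+\min\{\beta,b(\nu)\}).$$

(L) If $\varphi(\mu-1)\ge f$, then
$$\varphi(\mu)\ge\varphi(\nu)+f+h(\beta)-(\beta-b(\nu))^2,\qquad 1+b(\mu)\le(1+b(\mu-1))(1+\max\{\beta,b(\nu)\}).$$

*Proof:* In (U) we have $1+F(\mu-1)\ge\nu+\beta$. So (7) and (8) give $F(\mu)\ge F(\nu)+\beta/(1+\beta)$, which is the first claim. The solution $\nu'$ of $\nu'+b(\nu')=1+F(\mu-1)$ satisfies $\nu'\ge\nu$ or $b(\nu')\ge\beta$. Hence (4) gives the second claim.

For (L), reverse the inequalities and evaluate (7) at $z=1/(1+b(\nu))$. □

Because $\varphi$ is increasing, the first bound in (U) remains valid for any $\beta\ge\max\{0,\mu-\nu-f\}$.

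**Step 2: Bounds on $E_1$.** Let $\varepsilon=1/(c_{-1}+1)$ and $r(t)=\sqrt{t^2/c_1^2+\varepsilon}$. Then $b(1+t)\ge r(t)$ on $[0,2]$, and $E_1$ obeys the following bounds.

| Case | Range of $t$ | $E_1(t)\ge$ | $E_1(t)\le$ |
|---|---|---|---|
| I | $[0.05,1]$ | $0.007858+0.000386\ln t$ | $0.008624+0.000536\ln t$ |
| II | $[0.02,1]$ | $0.001220+0.0000315\ln t$ | $0.001260+0.0000369\ln t$ |

*Proof of the lower bounds:* By Corollary 2(b) and (c), $b(1+t)$ is at least the positive root $B$ of
$$\Bigl(B-\frac t{c_1}\Bigr)\Bigl(B+\frac t{c_1+1}\Bigr)=\varepsilon\Bigl(1+\frac t{c_0}\Bigr).$$
This root is at least $r(t)$. So $E_1'(t)\ge2(r(t)-t/c_1)/(1+r(1))^3$ on $[0,1]$. Also $E_1(0)\ge1/(c_0+1)+\varepsilon$. Integrating with the substitution $t=c_1\sqrt\varepsilon\,\sinh w$ gives
$$E_1(t)\ge\frac1{c_0+1}+\varepsilon+\frac{c_1\varepsilon}{(1+r(1))^3}\Bigl(\frac12+\ln\frac{2t}{c_1\sqrt\varepsilon}\Bigr).$$
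This yields the lower bounds in the table.

*Proof of the upper bounds:* For $k\le1$ and $0<t\le1$, put $t'=tc_k^2/(c_{k-1}+t)$. Then $t'\le tc_k/(c_k+1)$, and
$$t-t'=\frac{t^2}{c_{k-1}+t}+\frac{t'}{c_k},\qquad \frac{t^2}{c_k+t}=\frac{t'^2}{c_k+t'}+\frac{t^2}{c_{k-1}+t}+h\Bigl(\frac{t'}{c_k}\Bigr).$$
Rule (U) therefore gives $E_k(t)\le E_k(t')+E_{k-1}(1)$. Iterating, and using $\ln(1+1/c)\ge1/(c+\frac12)$,
$$E_k(t)\le E_k(u)+E_{k-1}(1)\bigl[1+(c_k+\tfrac12)\ln(t/u)\bigr]\qquad(0<u\le t\le1). \tag{A2}$$

By (3),
$$E_k(u)\le\frac{u^3}{c_k^2}+\frac{(1+u)^2}{c_{k-1}}+\frac{10}{c_{k-2}}.$$
In particular, $E_{-2}(1)\le6/c_{-3}$. Apply (A2) with $u=1/(2c_k)$, first for $k=-1$ and then for $k=0$. In both cases this gives $E_{-1}(1)\le1.01/c_{-2}$, and then
$$E_0(1)\le\bar\varepsilon:=1.05/c_{-1}.$$

Next, $n$ equal steps of (U), each with $\beta=u/n$, give
$$\varphi(1+u)\le\frac1{c_0+1}+\bar\varepsilon+n\Bigl(\frac{u^2}{c_0}+\bar\varepsilon\Bigr)+\frac{u^2}n.$$
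Take $(u,n)=(0.05,7)$ in Case I and $(0.02,16)$ in Case II. Then $E_1(u)$ is at most $0.0069743$ and $0.0011134$, respectively. Now (A2) with $k=1$ yields the upper bounds in the table. □

Write $\varphi_-(t)$ and $\varphi_+(t)$ for the resulting lower and upper bounds on $\varphi(1+t)$. For $1<t\le2$, define $\varphi_-(t)$ using $E_1(t)\ge E_1(1)$. By Corollary 2(b),
$$b(2+t)\ge\Gamma(r(t),\varphi_-(t)). \tag{A3}$$

**Step 3: Case I.** Apply (U) along the two chains below, taking $\nu$ to be the preceding point of the chain. The initial bounds and the values of $f$ come from $\varphi_+$, with $\varphi(1.0345)\le\varphi_+(0.05)$. The exceptions are the last two values of $f$ in the second chain, which come from the first chain.

| $\mu$ | 1.95 | 2.0345 | 2.14 | 2.26 | 2.42 | 2.629 |
|---|---|---|---|---|---|---|
| $f$ | | .00723 | .00919 | .01342 | .02237 | .03971 |
| $\varphi(\mu)\le$ | .07829 | .09107 | .10873 | .13242 | .17145 | .23567 |

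| $\mu$ | 1.99 | 2.08 | 2.18 | 2.30 | 2.46 | 2.69 | 3.0345 | 3.629 |
|---|---|---|---|---|---|---|---|---|
| $f$ | | .00781 | .01037 | .01530 | .02520 | .04595 | .09107 | .23567 |
| $\varphi(\mu)\le$ | .08407 | .09813 | .11588 | .14111 | .18233 | .25689 | .39921 | .72964 |

By (A3), $b(2.629)\ge0.23076$ and $b(3.0345)\ge0.35882$. In the last step $\beta=0.35883$, so (U) gives
$$b(3.629)\ge1.23076\times1.35882-1>0.6723.$$
Moreover,
$$\varphi(3.629)+h(0.6723)\le0.72964+0.27028<1.$$
By (A1), $b(\nu^*)\ge0.6723$. □

**Step 4: Case II.** From (9) and (3), $b(0)\le1.2\times10^{-6}$ and $b(1)\le0.001076$. Since $b(0.95)\ge0.95/930$, convexity gives $s(0.95)\le0.0011$. Corollary 2(a) then gives
$$s(1.95)\le0.035,\qquad s(2.95)\le0.23.$$
It also gives, for $0\le t\le0.95$,
$$b(1+t)\le r_+(t):=0.000003+0.00115\,t+\sqrt{t^2/930+1.22\times10^{-6}}.$$
So for $0.02\le t\le0.95$, Corollary 2(b) yields
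$$b(2+t)\le\Gamma(r_+,\kappa\varphi_+),\qquad\kappa=1+0.00875(1+r_+)(1+\sqrt{\varphi_+})^2. \tag{A4}$$

Consider a subinterval of $[2,2.95]$ with length $\Delta$ and midpoint $m$. There $b$ lies above its tangent at $m$, whose slope is at most $0.23$. Since $\varphi'=1-(1+b)^{-2}$, the increase of $\varphi$ over the subinterval is at least
$$\Delta\Bigl[1-\frac1{(1+b(m))^2-(0.115\,\Delta)^2}\Bigr]. \tag{A5}$$

Start from $\varphi(2)\ge0.03347$. Then (A3), (A4) and (A5) give the following table, in which $m$ is the midpoint between $\mu$ and the preceding point.

| $\mu$ | $b(m)\ge$ | $\varphi(\mu)\ge$ | $b(\mu)\ge$ | $b(\mu)\le$ |
|---|---|---|---|---|
| 2.073 | .03490 | .03830 | .03766 | .03823 |
| 2.14 | .04103 | .04347 | .04508 | .04570 |
| 2.3 | .05669 | .06013 | | |
| 2.467 | .08482 | .08517 | .10024 | .10110 |
| 2.858 | .13749 | .17350 | .17553 | .17696 |
| 2.91 | .18062 | .18819 | .18572 | .18724 |

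Corollary 2(b) now gives $b(3.14)\ge0.23687$ and $b(3.467)\ge0.36031$. These lower bounds control the squared term in (L). Four applications of (L) give:

| $\mu$ | $\nu$ | $f$ | $\beta$ | $\varphi(\mu)\ge$ | $b(\mu)\le$ |
|---|---|---|---|---|---|
| 3.073 | 2.858 | .03830 | .17670 | .23833 | .22196 |
| 3.14 | 2.91 | .04347 | .18653 | .26098 | .24150 |
| 3.467 | 3.14 | .08517 | .24183 | .39321 | .36738 |
| 4.073 | 3.467 | .23833 | .36767 | .73032 | .67124 |

Thus $b(4.073)<0.6715$, and
$$\varphi(4.073)+h(0.6715)\ge0.73032+0.26976>1.$$
The reversed form of (A1) gives $b(\nu^*)\le0.6715$. Together with Step 3, this proves Theorem 3. QED
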